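\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\hL}{\hat L}

\title{\textbf{Optimal PAC-Bayes Bounds over All Divergences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A PAC-Bayes bound certifies the risk of a randomized predictor from its empirical risk and its divergence from a prior. The usual KL divergence is known to be suboptimal for this purpose, and identifying the optimal bound has remained open. We solve this problem for bounded losses. We give an explicit quantity $U$ such that $(\sqrt U+1.5/\sqrt n)^2$ is a valid bound, while no valid bound, built from any divergences in any way, is smaller than $(\sqrt U-6/\sqrt n)_+^2$. This holds for every sample size $n$, every confidence level of at least $2/3$, every prior-posterior pair and every empirical risk above $4/n$. The optimal complexity measure depends on the empirical risk: it is the KL divergence near zero risk, and a root-logarithmic divergence at constant risk. In between, the optimal bound can be polynomially smaller than all bounds of Hoeffding or Langford-Seeger form. Finally, we show that generalization gap bounds that use no divergence at all can gain a further factor of $\Theta(\log n)$, and no more.
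\end{abstract}

\section{Introduction}

PAC-Bayes theory \cite{McA99,See02,Cat07} provides risk certificates for randomized predictors. A learner fixes a prior $P$ on a set of hypotheses, observes $n$ i.i.d.\ samples, and then picks any posterior $Q$. The goal is to bound the true risk $L(Q)$ using the empirical risk $\hL(Q)$ and some measure of how far $Q$ is from $P$. For losses in $[0,1]$, the standard result is the Langford-Seeger inequality, in the form given by Maurer \cite{See02,Mau04}: with probability at least $1-\delta$, all posteriors satisfy
\begin{equation}\label{eq:maurer}
\kl\big(\hL(Q),L(Q)\big)\leq\frac{\KL(Q\|P)+\log(2\sqrt n/\delta)}{n}.
\end{equation}

The KL divergence enters (\ref{eq:maurer}) through one step of its proof, the Donsker-Varadhan change of measure, and it is not the right measure in general. Kuzborskij, Jun, Wu, Jang and Orabona \cite{KJWJO24} showed this using the \emph{ZCP divergence}
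\begin{equation*}
D_{\mathrm{ZCP}}(Q,P;\gamma)=\E_P\Big[|w-1|\sqrt{\log(1+\gamma^2|w-1|^2)}\Big],\qquad w=\frac{dQ}{dP}.
\end{equation*}
With $\gamma$ of order $\sqrt n/\delta$, they bound $L(Q)-\hL(Q)$ by a constant times $\big(D_{\mathrm{ZCP}}+\sqrt{\log(n/\delta)}\big)/\sqrt n$, which can be much smaller than $\sqrt{\KL/n}$. They left open what the optimal PAC-Bayes rate is. This problem has two parts.
\begin{enumerate}
\item Is there a best divergence? Without a lower bound that covers all divergences, each improvement could be followed by another one, or different choices could be incomparable.
\item What happens when the empirical risk is small? There, (\ref{eq:maurer}) gives a fast rate. The fast-rate bounds of \cite{KJWJO24} multiply $D_{\mathrm{ZCP}}$ by the square root of a R\'enyi divergence (asymptotically, of the KL divergence), and it is unclear whether such a factor is necessary.
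\end{enumerate}
This paper answers both questions, with sharp leading constants.

\subsection{Contribution}

Let $u(\rho,c)$ be the largest $p$ with $\kl(\rho,p)\leq c$. Our results concern the quantity
\begin{equation*}
U(r;Q,P)=\sup_{\rho:\ \E_Q\rho\leq r}\ \E_{\theta\sim Q}\left[u\left(\rho(\theta),\frac{\log_+w(\theta)+\log(1/\delta)}{n}\right)\right].
\end{equation*}
\begin{enumerate}
\item We prove that $\sqrt{L(Q)}\leq\sqrt{U(\hL(Q);Q,P)}+1.5/\sqrt n$ for all $Q$, with probability at least $1-\delta$ (Theorem~\ref{thm:upper}). No $\log n$ term appears.

\item Our main result is a matching lower bound (Theorem~\ref{thm:lower}). Every valid bound $B$ that depends on $(Q,P)$ through divergences satisfies $\sqrt B\geq\sqrt U-6/\sqrt n$, at every pair $(Q,P)$ and every empirical risk $r>4/n$. Thus a pointwise best PAC-Bayes bound exists, up to a constant number of standard errors of a single hypothesis.

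\item We determine when the KL divergence can be improved (Section~\ref{subsection:rates}). The optimal bound charges a root-logarithmic price for the $r$-fraction of the posterior with the largest density, and the KL price for the rest. In particular, the KL term in (\ref{eq:maurer}) cannot be reduced by a constant factor when $\log w=o(n)$, although the inequality as a whole can be loose by a power of $n$.

\item We also study arbitrary bounds on the generalization gap, which need not involve any prior (Section~\ref{section:beyond}). Each of them is within an $O(\log n)$ factor of our bound for some prior, and this factor is tight.
\end{enumerate}

The main difficulty in the lower bound is that $U$ grants the confidence term $\log(1/\delta)$ to all hypotheses at once. A single event of probability $\delta$ must therefore be the worst event for many hypotheses with different risks. We show that the optimality condition of the supremum defining $U$ is exactly what makes this possible.

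\subsection{Related work}

\paragraph{Other divergences} PAC-Bayes bounds have been derived for R\'enyi divergences \cite{BGLR16} and $f$-divergences \cite{AG18,OH21}. The closest work is \cite{KJWJO24}, discussed above. Its divergence originates in the regret analysis of Zhang, Cutkosky and Paschalidis \cite{ZCP22} for learning with expert advice. Negrea et al.\ \cite{NBCOR21} used a related root-logarithmic regularizer. Combining such regret bounds with the online-to-PAC conversion \cite{LN23} gives our inequality (\ref{eq:gap}) up to constant factors. That route does not give the dependence on the empirical risk in Theorem~\ref{thm:upper}, or any converse.

\paragraph{Information density} Bounds in terms of $\log w(\theta)$ are classical when a single hypothesis is drawn from the output of a prespecified algorithm \cite{Cat07,BF07,HD20,VGHM21}. In particular, the Occam's hammer of Blanchard and Fleuret \cite{BF07} uses $\log_+w$ as the budget of a $\kl$ inequality. Theorem~\ref{thm:upper} is an averaged version of this idea that holds for all posteriors simultaneously. Its proof is short, and its point is that the overhead is small enough to be matched from below.

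\paragraph{Limits of PAC-Bayes} Foong et al.\ \cite{FBBT21} and Hellstr\"om and Guedj \cite{HG24} studied the best bounds obtainable from the standard proof template, keeping the KL divergence fixed. Our lower bound does not depend on how a bound is proved. Independent random hypotheses, one ingredient of our construction, are the usual way to show that Occam bounds are tight \cite{Lan05}. Livni and Moran \cite{LM20} showed that PAC-Bayes bounds cannot explain the learnability of thresholds. They fix the loss class, whereas we consider bounds that hold for every bounded loss.

\subsection{Notation}

Logarithms are natural, $x_+=\max\{x,0\}$ and $\log_+x=(\log x)_+$. We write $\kl(\rho,p)$ for the KL divergence from $\Ber(\rho)$ to $\Ber(p)$, and $\kl_+(\rho,p)=\kl(\rho,p)\mathbf 1\{\rho\leq p\}$. We will use the standard inequalities
\begin{equation}\label{eq:standard}
2(p-\rho)^2\leq\kl(\rho,p)\leq\frac{(p-\rho)^2}{p(1-p)}.
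\end{equation}
For a random variable $X$, $\|X\|_2=(\E X^2)^{1/2}$. Finally, $[N]=\{1,\ldots,N\}$ and $\lambda=\log(1/\delta)$.

\section{The optimal divergence bound}

This section defines the class of bounds, states the upper and lower bounds, and derives explicit rates. Omitted proofs are in Appendix~\ref{section:details}.

\subsection{Setting}

A \emph{learning problem} consists of a probability space $(\Theta,P)$, a data distribution $\mu$, and a jointly measurable loss $\ell(\theta,z)\in[0,1]$. Given i.i.d.\ samples $Z_1,\ldots,Z_n\sim\mu$, let
\begin{equation*}
L(\theta)=\E_{Z\sim\mu}\ell(\theta,Z),\qquad \hL(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,Z_i).
\end{equation*}
A \emph{posterior} is a distribution $Q\ll P$, with density $w$. The risks $L(Q)$ and $\hL(Q)$ are the averages of $L(\theta)$ and $\hL(\theta)$ under $Q$. We fix $n\geq1$ and $\delta\in(0,1)$, and all bounds may depend on them.

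\begin{definition}\label{def:bound}
A \emph{divergence bound} is a function $B(r;Q,P)$ that is nondecreasing in $r\in[0,1]$ and depends on $(Q,P)$ only through the law of $w$ under $P$. It is \emph{valid} if every learning problem has an event of probability at least $1-\delta$ on which
\begin{equation*}
L(Q)\leq B\big(\hL(Q);Q,P\big)\quad\text{for all posteriors }Q.
\end{equation*}
\end{definition}

The law of $w$ determines all $f$-divergences and R\'enyi divergences, so $B$ may combine any number of them. More generally, $w$ is a sufficient statistic for the pair $(Q,P)$. On standard Borel spaces, its law therefore determines every divergence that obeys the data processing inequality. We assume no convexity or continuity of $B$.

\subsection{Risk allocation}

Define the \emph{budget} of a hypothesis as
\begin{equation*}
c(\theta)=\frac{\log_+w(\theta)+\lambda}{n}.
\end{equation*}
If a hypothesis has empirical risk $\rho$, the Occam bound suggests that its true risk is at most $u(\rho,c(\theta))$. A divergence bound only sees the average $r$ of the empirical risks, so it has to allow for the worst way of distributing $r$ over the posterior. An \emph{allocation} of $r$ is a $[0,1]$-valued random variable $\rho$, defined jointly with $\theta\sim Q$, such that $\E\rho\leq r$. We set
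\begin{equation}\label{eq:U}
U(r;Q,P)=\sup\big\{\E\,u(\rho,c(\theta)):\ \rho\text{ is an allocation of }r\big\}.
\end{equation}
The following properties of $u$ are used throughout. By the first one, restricting $\rho$ to functions of $\theta$ does not change $U$.

\begin{lemma}\label{lemma:u}
The function $u:[0,1]\times[0,\infty)\to[0,1]$ satisfies the following.
\begin{enumerate}
\item It is continuous, jointly concave and nondecreasing in each argument, and $u(\rho,0)=\rho$.
\item $\sqrt{u(\rho,c)}$ is $1$-Lipschitz in $\sqrt\rho$ and $1$-Lipschitz in $\sqrt c$.
\item For $c>0$ and $\rho\in(0,1)$, let $p=u(\rho,c)$, $a=\rho/p$ and $b=(1-\rho)/(1-p)$. Then $\rho<p<1$, $\kl(\rho,p)=c$, and
\begin{equation}\label{eq:slope}
\partial_\rho u(\rho,c)=\frac{\log b-\log a}{b-a}.
\end{equation}
This derivative is positive and continuous in $\rho$. It tends to $\infty$ as $\rho\to0$, and to $0$ as $\rho\to1$.
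\end{enumerate}
\end{lemma}

By the first two parts and Minkowski's inequality, any jointly distributed pairs $(\rho,c)$ and $(\rho',c')$ satisfy
\begin{equation}\label{eq:minkowski}
\sqrt{\E\,u(\rho,c)}\leq\sqrt{\E\,u(\rho',c')}+\big\|(\sqrt\rho-\sqrt{\rho'})_+\big\|_2+\big\|(\sqrt c-\sqrt{c'})_+\big\|_2.
\end{equation}

The supremum in (\ref{eq:U}) reduces to a scalar problem. The function $U$ is concave and nondecreasing in $r$, and it is continuous by (\ref{eq:minkowski}) applied to rescaled allocations. Concave duality then gives
\begin{equation*}
U(r;Q,P)=\inf_{\tau\geq0}\big\{\tau r+\E_Q\,\psi_\tau(c(\theta))\big\},\qquad\psi_\tau(c)=\max_{\rho\in[0,1]}\{u(\rho,c)-\tau\rho\}.
\end{equation*}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
In every learning problem, with probability at least $1-\delta$, all posteriors $Q$ satisfy
\begin{equation*}
\sqrt{L(Q)}\leq\sqrt{\E_Q\,u\big(\hL(\theta),c(\theta)\big)}+\frac{3}{2\sqrt n}\leq\sqrt{U\big(\hL(Q);Q,P\big)}+\frac{3}{2\sqrt n}.
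\end{equation*}
On the same event,
\begin{equation}\label{eq:gap}
L(Q)-\hL(Q)\leq\E_Q\min\left\{1,\sqrt{\frac{\log_+w(\theta)+\lambda}{2n}}\right\}+\frac{1.1}{\sqrt n}.
\end{equation}
\end{theorem}

Let $\zeta(\theta)=\sqrt{n\,\kl_+(\hL(\theta),L(\theta))}$. The proof of (\ref{eq:maurer}) integrates $\exp(\zeta^2)$, whose mean can be of order $\sqrt n$. We shift the argument of this potential by one, which makes its mean a constant.

\begin{proof}
Hoeffding's inequality in its $\kl$ form \cite[Theorem 1]{Hoe63} gives $\Pr(\zeta(\theta)>t)\leq e^{-t^2}$ for all $\theta$ and $t\geq0$. For $\phi(x)=\exp((x-1)_+^2)-1$, it follows that
\begin{equation*}
\E\,\phi(\zeta(\theta))\leq\int_0^\infty2te^{t^2}e^{-(t+1)^2}dt=\frac1{2e}.
\end{equation*}
By Fubini's theorem and Markov's inequality, $\E_P\phi(\zeta)\leq1/(2e\delta)$ with probability at least $1-\delta$. This event does not involve $Q$.

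On this event, fix $Q$, and let $y=(\zeta-1)_+$ and $\xi=(y-\sqrt{nc})_+$. Then $\xi^2\leq(y^2-nc)_+$. Since $e^{-nc}\leq\min\{1,\delta/w\}$,
\begin{equation*}
\xi^2\leq e^{\xi^2}-1\leq\big(e^{y^2-nc}-1\big)_+\leq e^{-nc}\big(e^{y^2}-1\big)\leq\frac{\delta\,\phi(\zeta)}{w}.
\end{equation*}
Hence $\E_Q\xi^2\leq1/(2e)<1/4$. With the norm taken under $Q$, this gives
\begin{equation}\label{eq:excess}
\big\|(\zeta-\sqrt{nc})_+\big\|_2\leq1+\|\xi\|_2\leq3/2.
\end{equation}
By definition, $L(\theta)\leq u(\hL(\theta),\zeta(\theta)^2/n)$, so (\ref{eq:minkowski}) yields the first inequality. The second holds because $\hL(\theta)$ is an allocation of $\hL(Q)$. Finally, $L(\theta)-\hL(\theta)\leq\min\{1,\zeta(\theta)/\sqrt{2n}\}$ by (\ref{eq:standard}). Together with (\ref{eq:excess}), this proves (\ref{eq:gap}).
\end{proof}

For a comparison with (\ref{eq:maurer}), note that $\E_Q\log_+w\leq\KL(Q\|P)+1/e$. Jensen's inequality then gives
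\begin{equation*}
U(r;Q,P)\leq u\left(r,\frac{\KL(Q\|P)+1/e+\lambda}{n}\right).
\end{equation*}
Thus the KL divergence appears when the budgets of different hypotheses are pooled, and the loss from using it is the gap in Jensen's inequality.

\subsection{Matching lower bound}

\begin{theorem}\label{thm:lower}
Let $\delta\leq1/3$, and let $B$ be any valid divergence bound. For all $Q\ll P$ and all $r\in(4/n,1]$,
\begin{equation*}
B(r;Q,P)\geq\left(\sqrt{U(r;Q,P)}-\frac6{\sqrt n}\right)_+^2.
\end{equation*}
This holds even if $B$ is only required to be valid for $\{0,1\}$-valued losses.
\end{theorem}

We highlight three features of this result.
\begin{enumerate}
\item It is pointwise. A bound cannot do better at one pair $(Q,P)$, even by being vacuous at all pairs with a different density law.
\item Theorems~\ref{thm:upper} and \ref{thm:lower} differ by $O(\sqrt{U/n}+1/n)$, with absolute constants that do not depend on $\delta$. Whenever $U-r$ dominates this amount, the optimal generalization gap is $(1+o(1))(U-r)$.
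\item Some restriction on $r$ is necessary. Suppose that $w>0$ everywhere and $\hL(Q)=0$. Then no sample lies in $A=\{z:\E_P\ell(\theta,z)>0\}$. If $\mu(A)>\lambda/n$, this has probability less than $\delta$. Since $L(Q)\leq\mu(A)$, the value $\lambda/n$ is a valid bound for such pairs at exactly $r=0$.
\end{enumerate}

\paragraph{Proof sketch of Theorem~\ref{thm:lower}} We round the budgets down to finitely many values $c_0<c_1<\cdots$, where $c_0\approx\lambda/n$. Let $(\rho_k)$ be an optimal allocation, and let $p_k=u(\rho_k,c_k)$. The aim is to build, for each $k$, a block of hypotheses with true risk $p_k$. On one common event of probability about $e^{-nc_0}$, a fraction $e^{-n(c_k-c_0)}$ of block $k$ should have empirical risk $\rho_k$. The posterior then puts its large densities on these fractions.

To create the common event, each sample carries a bit $s\sim\Ber(p_0)$ that marks it as hard or easy. The event is that only a $\rho_0$-fraction of the samples are hard. Its entire cost $c_0$ must count toward the deviation from $p_k$ to $\rho_k$, for every $k$. This is possible when the pair $(\Ber(\rho_0),\Ber(p_0))$ is a garbling of $(\Ber(\rho_k),\Ber(p_k))$, in the sense of Blackwell \cite{Bla53}. Two Bernoulli pairs are not comparable in general. However, an optimal allocation equalizes the derivatives (\ref{eq:slope}), and this forces comparability.

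\begin{lemma}\label{lemma:nest}
Let $0<c_0<c$ and $\rho_0,\rho\in(0,1)$ satisfy $\partial_\rho u(\rho_0,c_0)=\partial_\rho u(\rho,c)$. Let $p_0=u(\rho_0,c_0)$ and $p=u(\rho,c)$. Then there are numbers $0<\rho^{(s)}<p^{(s)}<1$ for $s\in\{0,1\}$, with $p^{(0)}\leq p^{(1)}$, such that
\begin{equation*}
\E_{s\sim\Ber(p_0)}\,p^{(s)}=p,\qquad\E_{s\sim\Ber(\rho_0)}\,\rho^{(s)}=\rho,\qquad\E_{s\sim\Ber(\rho_0)}\,\kl\big(\rho^{(s)},p^{(s)}\big)=c-c_0.
\end{equation*}
\end{lemma}

The hypotheses in a block err independently, with probability $p^{(1)}$ on hard samples and $p^{(0)}$ on easy ones. The last identity says that on the common event, the remaining cost of reaching empirical risk $\rho$ is exactly $c-c_0$.

One more issue is that the law of $w$ has to be reproduced exactly. This can force the posterior to keep some mass on the unlucky hypotheses of each block. We make the blocks small enough that this changes $\sqrt{\hL(Q)}$ by only $O(1/\sqrt n)$. Appendix~\ref{subsection:proof_lower} gives the full proof.

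\subsection{Explicit rates}\label{subsection:rates}

We now express $U$ in more familiar terms. Let $c^\downarrow:(0,1)\to(0,1]$ be the nonincreasing rearrangement of $\min\{c(\theta),1\}$ under $\theta\sim Q$.

\begin{proposition}\label{prop:rate}
For $r\in(0,1/2]$, we have $H/24\leq U(r;Q,P)-r\leq2H$, where
\begin{equation*}
H=\int_0^r\sqrt{c^\downarrow(v)}\,dv+\sqrt{r\int_r^1c^\downarrow(v)\,dv}+\int_r^1c^\downarrow(v)\,dv.
\end{equation*}
\end{proposition}

The last two terms form the usual Bernstein-type KL bound, with the top $r$-fraction of the posterior removed. That fraction pays the root-logarithmic price in the first term. If $\lambda\leq n$, then $H\geq\sqrt{r\lambda/(2n)}+\lambda/(2n)$, so Theorems~\ref{thm:upper} and \ref{thm:lower} differ by $O(H/\sqrt\lambda)$. Therefore, once $\lambda$ exceeds an absolute constant, \textbf{the optimal PAC-Bayes rate is $\Theta(H)$} for all $r\in(4/n,1/2]$.

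Next, consider the two forms in which PAC-Bayes bounds are usually stated.

\begin{corollary}\label{cor:forms}
Let $\delta\leq1/3$ and $n\geq9$. Let $(Q,P)$ satisfy $c(\theta)\leq\eta\leq1$ for $Q$-almost every $\theta$.
\begin{enumerate}
\item (Hoeffding form.) If $r+\Gamma(\cdot,\cdot)$ is a valid divergence bound, then
\begin{equation*}
\Gamma(Q,P)\geq\sqrt{1-\eta}\;\E_Q\sqrt{\frac{\log_+w+\lambda}{2n}}-\frac{12}{\sqrt n}.
\end{equation*}
\item (Langford-Seeger form.) If $u(r,\Lambda(\cdot,\cdot)/n)$ is a valid divergence bound, then
\begin{equation*}
\sqrt{\Lambda(Q,P)}\geq\sqrt{(1-\eta)\big(\KL(Q\|P)+\lambda\big)}-9.
\end{equation*}
\end{enumerate}
\end{corollary}

The first part shows that (\ref{eq:gap}) has the optimal divergence and the optimal leading constant. Compared to the Hoeffding-type bound of \cite{KJWJO24}, it also removes the $\log n$ terms, both inside and outside the divergence. The second part shows that the extra factor in their fast-rate bounds reflects a real obstacle. For example, one cannot replace the KL divergence in (\ref{eq:maurer}) by $D_{\mathrm{ZCP}}^2$, as the following pair shows.

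\paragraph{A polynomial separation} Let $\delta$ be a sufficiently small constant and $q=n^{-3/8}$. Take a set $A$ with $P(A)=qe^{-\sqrt n}$, and let $Q=(1-q)P+qP(\cdot\mid A)$. Then $\log w\approx\sqrt n$ with $Q$-probability about $q$, and $\log_+w=0$ otherwise. Hence $\KL(Q\|P)=\Theta(n^{1/8})$, while $D_{\mathrm{ZCP}}=o(1)$ for any $\gamma$ polynomial in $n$. At empirical risk $r=n^{-1/4}$, the certified generalization gaps are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Any divergence bound of Hoeffding form & $\Omega(n^{-1/2})$ & Corollary~\ref{cor:forms}, Part 1\\
Any divergence bound of Langford-Seeger form & $\Omega(n^{-9/16})$ & Corollary~\ref{cor:forms}, Part 2, and (\ref{eq:u_lower})\\
Theorem~\ref{thm:upper} & $\Theta(n^{-5/8})$ & Proposition~\ref{prop:rate}\\
\hline
\end{tabular}
\end{center}
So the optimal bound cannot be obtained by substituting a better divergence into either standard form.

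\section{Bounds without a divergence}\label{section:beyond}

Definition~\ref{def:bound} requires a bound to treat posteriors with the same density law equally. We now remove this requirement, and the prior along with it. Let $\Theta$ be finite. We call an arbitrary function $\Gamma$ on the distributions over $\Theta$ a \emph{valid gap bound} if, for every data distribution and every $[0,1]$-valued loss, with probability at least $9/10$,
\begin{equation*}
L(Q)-\hL(Q)\leq\Gamma(Q)\quad\text{for all }Q.
\end{equation*}
For a prior $P$ with full support, define
\begin{equation*}
D_n(Q,P)=\E_Q\min\left\{1,\sqrt{\frac{1+\log_+w}{n}}\right\}.
\end{equation*}
By (\ref{eq:gap}), a constant multiple of $D_n(\cdot,P)$ is a valid gap bound. The next theorem shows that these bounds nearly exhaust all possibilities.

\begin{theorem}\label{thm:beyond}
There is an absolute constant $C$ such that the following holds for all $n\geq64$.
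\begin{enumerate}
\item For every finite $\Theta$ and every valid gap bound $\Gamma$, there is a prior $P$ such that $D_n(Q,P)\leq C\,\Gamma(Q)\log n$ for all $Q$.
\item There are a finite $\Theta$ and a valid gap bound $\Gamma$ such that every prior $P$ has $D_n(Q,P)\geq C^{-1}\Gamma(Q)\log n$ for some $Q$.
\end{enumerate}
\end{theorem}

The first part extracts a prior from $\Gamma$ by a packing argument at each scale of $\log w$. The second part uses $\Theta(\log n)$ scales that all contribute to $D_n$, but that no single loss function can exploit together. The proofs are in Appendix~\ref{section:proof_beyond}.

With $\sqrt{\KL/n}$ in place of $D_n$, the factor in the first part would have to be polynomial. To see this, let $Q_j$ put mass $1-n^{-1/2}$ on a common hypothesis and mass $n^{-1/2}$ on its own hypothesis $j$, for $j\leq\lceil e^n\rceil$. With probability $9/10$, all of these posteriors have gap $O(n^{-1/2})$. However, every prior has $\KL(Q_j\|P)\geq\sqrt n-\log2$ for some $j$, which loses a factor of order $n^{1/4}$.

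\section{Conclusion}

We identified the best PAC-Bayes bound that can be computed from the empirical risk and any collection of divergences, up to an additive $O(1/\sqrt n)$ on the square root scale. No single divergence is optimal in the standard forms at all risk levels, and the risk allocation (\ref{eq:U}) describes the transition between them. Several questions remain.
\begin{itemize}
\item What is the next term in the expansion? Our constants $1.5$ and $6$ are not optimized, and (\ref{eq:maurer}) can be numerically smaller than Theorem~\ref{thm:upper} when $\log w$ is large and nearly constant under $Q$.
\item Theorem~\ref{thm:lower} does not cover bounds that use further statistics of the sample, such as the empirical variance. Is there a pointwise optimal bound in that setting?
\item Can all valid gap bounds be characterized up to a constant factor? By Theorem~\ref{thm:beyond}, $D_n$ with a single prior is not enough.
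\end{itemize}

\newpage
\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{section:details} proves the lemmas, the lower bound and the explicit rates. Appendix~\ref{section:proof_beyond} proves Theorem~\ref{thm:beyond}.

\section{Details on divergence bounds}\label{section:details}

\subsection{Basic lemmas}

\begin{proof}[Proof of Lemma~\ref{lemma:u}]
For $\rho<1$, the function $\kl(\rho,p)$ is jointly continuous on $\{\rho\leq p<1\}$, and it increases strictly from $0$ to $\infty$ as $p$ goes from $\rho$ to $1$. Hence $u(\rho,\cdot)$ is its inverse, and $u$ is continuous where $\rho<1$. Continuity at $\rho=1$ follows from $\rho\leq u\leq1$. Since $\kl$ is jointly convex, the set $\{(\rho,c,p):\kl(\rho,p)\leq c\}$ is convex, so $u$ is concave.

Let $c>0$ and $\rho\in(0,1)$, so that $a<1<b$. We have
\begin{equation*}
\partial_p\kl=b-a=\frac{p-\rho}{p(1-p)},\qquad\partial_\rho\kl=\log a-\log b.
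\end{equation*}
Implicit differentiation gives (\ref{eq:slope}) and $\partial_cu=1/(b-a)$. Both are positive, which proves monotonicity. The logarithmic mean of $a$ and $b$ is at least $\sqrt{ab}$, and $c\leq(p-\rho)^2/(p(1-p))$ by (\ref{eq:standard}). Therefore
\begin{equation*}
\frac{\partial\sqrt u}{\partial\sqrt\rho}=\sqrt a\,\frac{\log b-\log a}{b-a}\leq\frac1{\sqrt b}\leq1,\qquad\frac{\partial\sqrt u}{\partial\sqrt c}=\sqrt{\frac cp}\,\frac{p(1-p)}{p-\rho}\leq\sqrt{1-p}\leq1.
\end{equation*}
These bounds extend to the boundary by continuity.

As $\rho\to0$, we have $p\to1-e^{-c}$, $a\to0$ and $b\to e^c$, so (\ref{eq:slope}) tends to $\infty$. As $\rho\to1$, we have $a\to1$, and $c\leq(1-\rho)\log b$ forces $b\to\infty$. So (\ref{eq:slope}) tends to $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:nest}]
Define $(a,b)$ from $(\rho,p)$ and $(a_0,b_0)$ from $(\rho_0,p_0)$ as in Lemma~\ref{lemma:u}. The derivative (\ref{eq:slope}) equals $\int_0^1((1-t)a+tb)^{-1}dt$, which is strictly decreasing in both $a$ and $b$. Since the two derivatives agree, either $[a,b]\subseteq[a_0,b_0]$, or $a<a_0<b_0<b$.

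The random variable $R$ that equals $a$ with probability $p$ and $b$ otherwise has $\E R=1$ and $\E[R\log R]=c$. Among mean-one variables with values in $[a_0,b_0]$, the expectation of a convex function is largest for the one supported on the endpoints. So the first case would give $c\leq c_0$, and we must have $a<a_0<b_0<b$.

Let $R_1=a_0$ and $R_0=b_0$, so that $R_s$ is the likelihood ratio of $\Ber(\rho_0)$ to $\Ber(p_0)$ at $s$. Define
\begin{equation*}
p^{(s)}=\frac{b-R_s}{b-a},\qquad\rho^{(s)}=\frac{a\,p^{(s)}}{R_s}.
\end{equation*}
Then $0<\rho^{(s)}<p^{(s)}<1$ and $p^{(0)}\leq p^{(1)}$. Since $\E_{\Ber(p_0)}R_s=1$ and $pa+(1-p)b=1$,
\begin{equation*}
\E_{\Ber(p_0)}\,p^{(s)}=\frac{b-1}{b-a}=p,\qquad\E_{\Ber(\rho_0)}\,\rho^{(s)}=\E_{\Ber(p_0)}\big[R_s\rho^{(s)}\big]=ap=\rho.
\end{equation*}
Moreover, $ap^{(s)}+b(1-p^{(s)})=R_s$ gives $1-\rho^{(s)}=b(1-p^{(s)})/R_s$. Hence
\begin{equation*}
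\kl\big(\rho^{(s)},p^{(s)}\big)=\rho^{(s)}\log a+\big(1-\rho^{(s)}\big)\log b-\log R_s.
\end{equation*}
Its mean under $s\sim\Ber(\rho_0)$ is $\kl(\rho,p)-\kl(\rho_0,p_0)=c-c_0$.
\end{proof}

We also need a binomial tail bound with no polynomial prefactor.

\begin{lemma}\label{lemma:binomial}
Let $X\sim\Bin(m,p)$, where $m\geq0$ and $0<\rho\leq p<1$. With $y=\sqrt{m\,\kl(\rho,p)}$,
\begin{equation*}
\Pr\big(X\leq\lceil m\rho\rceil\big)>e^{-(y+1)^2}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $j=\lceil m\rho\rceil$. The claim is trivial if $j=m$, so assume $1\leq j\leq m-1$. For such $j$, Zubkov and Serov \cite{ZS13} proved that
\begin{equation*}
\Pr(X\leq j)\geq\Phi\Big(\mathrm{sign}(j-mp)\sqrt{2m\,\kl(j/m,p)}\Big),
\end{equation*}
where $\Phi$ is the standard normal distribution function. Since $j/m\geq\rho$, the right side is at least
\begin{equation*}
\Phi(-\sqrt2y)=\frac1{\sqrt\pi}\int_0^\infty e^{-(y+t)^2}dt\geq\frac{e^{-y^2-2y}}{\sqrt\pi}\int_0^1(1-t^2)\,dt=\frac{2}{3\sqrt\pi}\,e^{-y^2-2y}.
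\end{equation*}
Finally, $2/(3\sqrt\pi)>1/e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{subsection:proof_lower}

Fix $(Q,P)$, $r\in(4/n,1]$ and an integer $K\geq1$. Let
\begin{equation*}
r'=\big(\sqrt r-2/\sqrt n\big)^2\in(0,1),\qquad z_k=\sqrt\lambda-1+k,\qquad c_k=z_k^2/n.
\end{equation*}
Since $\delta\leq1/3$, we have $z_0>0$. The proof has five steps.

\paragraph{Step 1: levels and block sizes} The \emph{level} $k(\theta)$ is the largest $k\in[K]$ with $z_k+3\leq\sqrt{nc(\theta)}$, or $0$ if there is none. Let $\pi_k$ and $q_k$ be the probabilities of level $k$ under $P$ and $Q$. We discard the levels $k\geq1$ with $\pi_k=0$. For the other $k\geq1$, define
\begin{equation*}
\beta_k=\exp\big(-(z_k^2-z_0^2+3z_k+2)\big),\qquad m_k=\pi_k/\beta_k.
\end{equation*}
On level $k\geq1$,
\begin{equation*}
\log w\geq(z_k+3)^2-(z_0+1)^2=\log(1/\beta_k)+3z_k-2z_0+6\geq\log(1/\beta_k)+z_k.
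\end{equation*}
Consequently,
\begin{equation}\label{eq:small_block}
\pi_k\leq m_k\leq q_ke^{-z_k}.
\end{equation}
In particular, $m_0=1-\sum_{k\geq1}m_k$ is positive, $\pi_0>0$, and $\bar w=q_0/\pi_0$ is at most $1$. The numbers $m_k$ will be the prior masses of the blocks. Their posterior masses will be
\begin{equation*}
M_0=\bar wm_0,\qquad M_k=q_k+\bar w(m_k-\pi_k)\quad(k\geq1).
\end{equation*}
These sum to one, and $M_k\geq q_k>0$ for $k\geq1$.

\paragraph{Step 2: the finite allocation problem} Let
\begin{equation*}
V_K=\max\Big\{\sum_kM_k\,u(\rho_k,c_k):\ \rho_k\in[0,1],\ \sum_kM_k\rho_k=r'\Big\}.
\end{equation*}
We first show that it suffices to prove $B(r;Q,P)\geq V_K$ for all $K$. Take any allocation $\rho$ of $r$, and let $\rho'=(r'/r)\rho$. Since $M_k\geq q_k$ for $k\geq1$, randomly promoting a part of level $0$ gives an index $\kappa\geq k(\theta)$ with law $(M_k)$. The numbers $\E[\rho'\mid\kappa=k]$ have $M$-average at most $r'$. By concavity and monotonicity of $u$,
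\begin{equation*}
V_K\geq\E\,u(\rho',c_\kappa)\geq\E\,u(\rho',c_{k(\theta)}).
\end{equation*}
As $K\to\infty$, $z_{k(\theta)}$ increases to a limit that is at least $\sqrt{nc(\theta)}-4$. Also, $\|\sqrt\rho-\sqrt{\rho'}\|_2\leq\sqrt r-\sqrt{r'}=2/\sqrt n$. Applying monotone convergence and (\ref{eq:minkowski}), and then taking the supremum over $\rho$, we obtain
\begin{equation}\label{eq:reduction}
\sup_K\sqrt{V_K}\geq\sqrt{U(r;Q,P)}-6/\sqrt n.
\end{equation}

From now on, $K$ is fixed and $(\rho_k)$ is a maximizer. Consider the indices with $M_k>0$. If one of them had $\rho_k=0$, another would have $\rho_j>0$, because $r'>0$. Moving a little risk from $j$ to $k$ would increase the objective, since the slope at $0$ is infinite (Lemma~\ref{lemma:u}). Similarly, $\rho_k=1$ is impossible, because $r'<1$ and the slope at $1$ is zero. So all these $\rho_k$ lie in $(0,1)$, and by optimality the derivatives $\partial_\rho u(\rho_k,c_k)$ have a common value. If $M_0=0$, we use Lemma~\ref{lemma:u} to choose $\rho_0\in(0,1)$ with this same derivative.

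Let $p_k=u(\rho_k,c_k)$. For each $k\geq1$, let $\rho_k^{(s)}$ and $p_k^{(s)}$ be given by Lemma~\ref{lemma:nest}, applied to $(\rho_0,c_0)$ and $(\rho_k,c_k)$. For $k=0$, set $p_0^{(s)}=s$.

\paragraph{Step 3: the learning problem} Let $N$ be a large integer. A sample is a pair $(s,x)$, where $s\sim\Ber(p_0)$ and $x$ is independent and uniform on $[N]$. A hypothesis is a tuple $(k,\omega,v,v')$, and its loss on $(s,x)$ is $\omega(s,x)\in\{0,1\}$. Under the prior $\tilde P$, the \emph{block} $k$ has law $(m_k)$. Given $k$, the entries $\omega(s,x)\sim\Ber(p_k^{(s)})$ are independent, and $v,v'$ are independent and uniform on $(0,1)$.

Let $\mathcal E$ be the event that $x_1,\ldots,x_n$ are distinct and $\sum_is_i\leq\lceil n\rho_0\rceil$. By Lemma~\ref{lemma:binomial}, the second condition has probability strictly greater than $e^{-(z_0+1)^2}=\delta$. Hence $\Pr(\mathcal E)>\delta$ for all large $N$.

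Fix a sample in $\mathcal E$ and a block $k\geq1$. Under the prior conditioned on this block, $n\hL$ is a sum of $n$ independent Bernoulli variables. At most $\lceil n\rho_0\rceil$ of them have mean $p_k^{(1)}$, and the others have the smaller mean $p_k^{(0)}$. So $n\hL$ is stochastically dominated by $X_0+X_1+1$, where the $X_s\sim\Bin(n_s,p_k^{(s)})$ are independent, $n_1=\lfloor n\rho_0\rfloor$ and $n_0=\lfloor n(1-\rho_0)\rfloor$. Since $\rho_0\leq p_0$, Lemma~\ref{lemma:nest} gives
\begin{equation}\label{eq:block_mean}
\E_{\tilde P}[\hL\mid k]\leq\rho_0p_k^{(1)}+(1-\rho_0)p_k^{(0)}+1/n\leq p_k+1/n.
\end{equation}
Let $y_s=\sqrt{n_s\kl(\rho_k^{(s)},p_k^{(s)})}$. The same lemma gives $y_0^2+y_1^2\leq z_k^2-z_0^2$, so
\begin{equation*}
(y_0+1)^2+(y_1+1)^2\leq z_k^2-z_0^2+2\sqrt2\,z_k+2\leq\log(1/\beta_k).
\end{equation*}
It also gives $\sum_s\lceil n_s\rho_k^{(s)}\rceil\leq n\rho_k+2$. Applying Lemma~\ref{lemma:binomial} to $X_0$ and $X_1$, we conclude that
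\begin{equation}\label{eq:block_tail}
\tilde P\big(\hL\leq\rho_k+3/n\ \big|\ k\big)\geq\beta_k.
\end{equation}

\paragraph{Step 4: the posterior} For $k\geq1$, let $G_k$ consist of the hypotheses in block $k$ with $\hL\leq\rho_k+3/n$ and with $v$ below a threshold. By (\ref{eq:block_tail}), the threshold can be chosen so that $\tilde P(G_k)=\beta_km_k=\pi_k$. Let $G_0$ consist of all remaining hypotheses, so that $\tilde P(G_0)=\pi_0$.

Let $F_k^{-1}$ be the quantile function of $w$ under $P$ conditioned on level $k$. Define $\tilde w=F_k^{-1}(v')$ on $G_k$. The sets $G_k$ do not depend on $v'$, so $\tilde w$ has the same law under $\tilde P$ as $w$ has under $P$. Thus $\tilde w$ is the density of a posterior $\tilde Q$, and
\begin{equation}\label{eq:same}
B(\cdot\,;\tilde Q,\tilde P)=B(\cdot\,;Q,P).
\end{equation}

The loss does not depend on $v'$, so we may integrate it out. The density then becomes $q_k/\pi_k$ on $G_k$. On block $k\geq1$, the measure $\tilde Q$ is the sum of $\bar w\tilde P$ on the whole block and $(q_k/\pi_k-\bar w)\tilde P$ on $G_k$. Both parts are nonnegative, and their total mass is $M_k$. By (\ref{eq:small_block}), the relative weight of the first part is
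\begin{equation*}
t_k=\bar wm_k/M_k\leq m_k/q_k\leq e^{-z_k}.
\end{equation*}
Block $0$ lies inside $G_0$, so its mass is $M_0$.

\paragraph{Step 5: the two risks} Lemma~\ref{lemma:u} gives $\sqrt{p_k}\leq\sqrt{\rho_k}+z_k/\sqrt n$. Also, $z_ke^{-z_k}\leq1$ and $z_k^2e^{-z_k}\leq1$. Using (\ref{eq:block_mean}), for $k\geq1$,
\begin{equation*}
\E_{\tilde Q}[\hL\mid k]\leq\rho_k+\frac3n+t_k(p_k-\rho_k)\leq\rho_k+\frac4n+2\sqrt{\frac{\rho_k}{n}}\leq\left(\sqrt{\rho_k}+\frac2{\sqrt n}\right)^2.
\end{equation*}
The final bound also holds on block $0$, where $\hL=\frac1n\sum_is_i\leq\rho_0+1/n$. Minkowski's inequality now gives $\sqrt{\hL(\tilde Q)}\leq\sqrt{r'}+2/\sqrt n=\sqrt r$.

For the true risk, note that $\tilde w$ depends on $\omega$ only through the $n$ sampled entries. If $x\notin\{x_1,\ldots,x_n\}$, then given the block $k$, the entry $\omega(s,x)$ still has mean $p_k^{(s)}$ under $\tilde Q$. Averaging over $s\sim\Ber(p_0)$ gives $p_k$. Hence
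\begin{equation*}
L(\tilde Q)\geq(1-n/N)\sum_kM_kp_k=(1-n/N)V_K.
\end{equation*}

Since $\Pr(\mathcal E)>\delta$, some sample in $\mathcal E$ belongs to the event on which $B$ holds for all posteriors. For this sample, monotonicity and (\ref{eq:same}) give
\begin{equation*}
B(r;Q,P)\geq B\big(\hL(\tilde Q);\tilde Q,\tilde P\big)\geq L(\tilde Q)\geq(1-n/N)V_K.
\end{equation*}
Letting $N\to\infty$ and applying (\ref{eq:reduction}) completes the proof.\qed

\subsection{Proofs of the explicit rates}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We split at the $r$-quantile, as in Holmstedt's formula for interpolation between $L_1$ and $L_2$ \cite{Hol70}. Let $J=\int_0^r\sqrt{c^\downarrow}$ and $I=\int_r^1c^\downarrow>0$. Extending the probability space if needed, write $\bar c=\min\{c(\theta),1\}$ as $c^\downarrow(v)$, with $v$ uniform on $(0,1)$.

By (\ref{eq:standard}), Lemma~\ref{lemma:u} and $u\leq1$, the difference $u(\rho,c)-\rho$ is at most $\sqrt{\bar c}$, and also at most $2\sqrt{\rho\bar c}+\bar c$. Use the first bound when $v\leq r$ and the second otherwise. The Cauchy-Schwarz inequality then gives $U-r\leq J+2\sqrt{rI}+I\leq2H$.

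For the other direction, we claim that
\begin{equation}\label{eq:u_lower}
u(\rho,c)-\rho\geq\big(\sqrt{\rho c}+c\big)/8\qquad\text{for }\rho\leq1/2\text{ and }0<c\leq1.
\end{equation}
Indeed, the right side $g$ lies in $[c/8,1/4]$, so (\ref{eq:standard}) gives
\begin{equation*}
\kl(\rho,\rho+g)\leq\frac{4g^2}{\rho+g}\leq\frac{c(\rho+c)}{8\rho+c}\leq c.
\end{equation*}

Set $\rho=1/2$ for $v\leq r$. For $v>r$, there are two cases. If $rc^\downarrow(r)\geq I$, then $J\geq r\sqrt{c^\downarrow(r)}\geq\sqrt{rI}$, and we set $\rho=0$. Otherwise, we set $\rho=rc^\downarrow(v)/(2I)\leq1/2$. In both cases $\E\rho\leq r$ and $\E\sqrt{\rho\bar c}\geq(J+\sqrt{rI})/(2\sqrt2)$. Increase $\rho$ pointwise, keeping $\rho\leq1/2$, until $\E\rho=r$. Then (\ref{eq:u_lower}) gives $U-r\geq(\E\sqrt{\rho\bar c}+I)/8\geq H/24$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forms}]
For the first part, take $r=1/2$ and the constant allocation. We have
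\begin{equation*}
u(1/2,c)-1/2=\tfrac12\sqrt{1-e^{-2c}}\geq\sqrt{(1-\eta)c/2}.
\end{equation*}
Since $U\leq1$, Theorem~\ref{thm:lower} implies $1/2+\Gamma\geq U-12/\sqrt n$, and the claim follows.

For the second part, take $r=5/n$ and the zero allocation. Then
\begin{equation*}
U\geq\E_Q\big[1-e^{-c(\theta)}\big]\geq(1-\eta)\big(\KL(Q\|P)+\lambda\big)/n.
\end{equation*}
By Lemma~\ref{lemma:u}, $\sqrt{n\,u(5/n,\Lambda/n)}\leq\sqrt5+\sqrt\Lambda$. Now apply Theorem~\ref{thm:lower} and $6+\sqrt5\leq9$.
\end{proof}

\section{Details on bounds without a divergence}\label{section:proof_beyond}

\subsection{Proof of Theorem~\ref{thm:beyond}, Part 1}

Throughout, $t$ ranges over the powers of two in $[1,\sqrt n]$, and $q$ ranges over the powers of two in $[1/t,1]$. Let
\begin{equation*}
N_t=\lceil e^{3t^2}\rceil,\qquad\mathcal Q_{t,q}=\big\{Q:\Gamma(Q)<qt/(16\sqrt n)\big\}.
\end{equation*}

\paragraph{Step 1: a single coin} Let $Y=1/2-X/n$ with $X\sim\Bin(n,1/2)$. Apply Lemma~\ref{lemma:binomial} with $\rho=1/2-t/(4\sqrt n)$. By (\ref{eq:standard}), $n\,\kl(\rho,1/2)\leq t^2/4$. Since $n\geq64$, we also have $1/n\leq t/(8\sqrt n)$. Hence
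\begin{equation*}
\alpha_t=\Pr\big(Y\geq t/(8\sqrt n)\big)>e^{-(t/2+1)^2}\geq e^{-9t^2/4}.
\end{equation*}
In particular, $\alpha_1>1/10$. Letting the loss of every hypothesis be the same fair coin shows that $\Gamma(Q)\geq1/(8\sqrt n)$ for all $Q$.

\paragraph{Step 2: no large packing} We claim that there are no $Q_1,\ldots,Q_{N_t}\in\mathcal Q_{t,q}$ and disjoint sets $A_1,\ldots,A_{N_t}$ with $Q_j(A_j)\geq q/2$ for all $j$. Suppose otherwise. Let a sample consist of $N_t$ independent fair coins. The hypotheses in $A_i$ suffer the $i$-th coin as their loss, and all other hypotheses have zero loss. Then
\begin{equation*}
L(Q_j)-\hL(Q_j)=\sum_iQ_j(A_i)Y_i,
\end{equation*}
where the $Y_i$ are independent copies of $Y$.

Let $\mathcal F_j$ be the event that $Y_j\geq t/(8\sqrt n)$ and $\sum_{i\neq j}Q_j(A_i)Y_i\geq0$. On $\mathcal F_j$, the bound $\Gamma$ fails at $Q_j$. By symmetry and independence, $\alpha_t/2\leq\Pr(\mathcal F_j)\leq\alpha_t$, and $\Pr(\mathcal F_i\cap\mathcal F_j)\leq\alpha_t^2$ for $i\neq j$. Since $N_t\alpha_t\geq1$, the second moment method gives
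\begin{equation*}
\Pr\Big(\bigcup_j\mathcal F_j\Big)\geq\frac{(N_t\alpha_t/2)^2}{N_t\alpha_t+(N_t\alpha_t)^2}\geq\frac18.
\end{equation*}
This contradicts the validity of $\Gamma$.

\paragraph{Step 3: a prior for each scale} Pick $Q_1,Q_2,\ldots\in\mathcal Q_{t,q}$ for as long as possible, subject to
\begin{equation*}
Q_j(A'_j)>q,\qquad\text{where }A'_j=\Big\{\theta:Q_j(\theta)>\frac{2N_t}{q}\sum_{i<j}Q_i(\theta)\Big\}.
\end{equation*}
For $i<j$, we have $Q_i(A'_j)\leq q/(2N_t)$. If $N_t$ posteriors could be picked, the sets $A_i=A'_i\setminus\bigcup_{i<j\leq N_t}A'_j$ would contradict Step 2. So the process stops earlier, and there is a distribution $P_{t,q}\geq N_t^{-1}\sum_iQ_i$. The stopping condition implies
\begin{equation*}
Q\big(\{\theta:Q(\theta)>2N_t^2q^{-1}P_{t,q}(\theta)\}\big)\leq q\qquad\text{for all }Q\in\mathcal Q_{t,q}.
\end{equation*}

\paragraph{Step 4: combining the scales} The weights $1/(4t^2)$ sum to at most $4/9$ over all pairs $(t,q)$. So there is a prior $P$ with full support such that $P\geq P_{t,q}/(4t^2)$ for all pairs. Since $1/q\leq t$ and $\log(8N_t^2t^3)\leq10t^2$, every $Q\in\mathcal Q_{t,q}$ satisfies $Q(\log w>10t^2)\leq q$.

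Now fix any $Q$, and let $g=16\sqrt n\,\Gamma(Q)\geq2$. For $t>g$, take the power of two $q\in(g/t,2g/t]$. It lies in $[1/t,1]$, and $Q\in\mathcal Q_{t,q}$. Therefore $Q(\log w>10t^2)\leq2g/t$, and this inequality is trivial for $t\leq g$. Pointwise,
\begin{equation*}
\min\big\{\sqrt n,\sqrt{1+\log_+w}\big\}\leq4+\sum_t4t\,\mathbf 1\{\log w>10t^2\}.
\end{equation*}
Indeed, if no indicator is nonzero, the left side is at most $\sqrt{11}$. If $t^*$ is the largest $t$ with a nonzero indicator, the right side equals $8t^*$ and the left side is at most $8t^*$. Taking expectations under $Q$,
\begin{equation*}
\sqrt n\,D_n(Q,P)\leq4+8g\big(1+\log_2\sqrt n\big)=O\big(\sqrt n\,\Gamma(Q)\log n\big).
\end{equation*}
This proves Part 1.\qed

\subsection{Proof of Theorem~\ref{thm:beyond}, Part 2}

\paragraph{Step 1: the construction} Let $K=\lfloor\log_4\sqrt n\rfloor\geq1$, $d_k=2^{4^k}$ and $N=d_K$. For $k\in[K]$, let $\Theta_k$ be the family of subsets of $[N]$ of size $N/d_k$. Let $\Theta$ be the disjoint union of these families and one extra point $\theta_0$. Let $P_k$ be uniform on $\Theta_k$, and let $Q_{j,k}$ be $P_k$ conditioned on $j\in\theta$. For $j\in[N]$, the posterior $Q_j$ gives weight $2^{-k}$ to each $Q_{j,k}$ and weight $2^{-K}$ to $\theta_0$. The average $\bar Q$ of the $Q_j$ gives weight $2^{-k}$ to each $P_k$.

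Define $\Gamma(Q_j)=18/\sqrt n$ for all $j$, and $\Gamma=1$ elsewhere.

\paragraph{Step 2: $\Gamma$ is valid} Fix a loss and a data distribution $\mu$. Let
\begin{equation*}
h_{j,k}(z)=\E_{Q_{j,k}}\ell(\theta,z)-\E_{P_k}\ell(\theta,z),\qquad h_j=\sum_{k=1}^K2^{-k}h_{j,k}.
\end{equation*}
These functions take values in $[-1,1]$, and $h_j$ is the loss of $Q_j$ minus the loss of $\bar Q$.

Under $P_k$, the $N$ densities $d_k\mathbf 1\{j\in\theta\}$ are exchangeable, have variance $d_k-1$, and have a constant sum. The largest eigenvalue of their covariance matrix is therefore $(d_k-1)N/(N-1)\leq d_k$. Since $h_{j,k}(z)$ is the covariance of $\ell(\cdot,z)$ with the $j$-th density, we get $\sum_jh_{j,k}(z)^2\leq d_k$ for every $z$. By the triangle inequality, for $m\in[K]$,
\begin{equation*}
\sum_j\Big\|\sum_{k\leq m}2^{-k}h_{j,k}\Big\|_{L_2(\mu)}^2\leq d_m.
\end{equation*}
The terms with $k>m$ contribute at most $2^{-m}$ to $\sigma_j=\|h_j\|_{L_2(\mu)}$. So at most $4^md_m$ indices have $\sigma_j>2^{1-m}$.

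Assign each $j$ to the least $m\in[K]$ with $\sigma_j>2^{1-m}$, or to $K$ if there is none. Group $m$ has at most $4^md_m$ members, and each has $\sigma_j\leq2^{2-m}$. Apply Bernstein's inequality to such a member, with $x=3\cdot4^m\leq3\sqrt n$. Except with probability $e^{-x}$, the true mean of $h_j$ exceeds its empirical mean by at most
\begin{equation*}
\sigma_j\sqrt{2x/n}+2x/n\leq(4\sqrt6+6)/\sqrt n\leq16/\sqrt n.
\end{equation*}
The total failure probability is at most $\sum_{m\geq1}4^md_me^{-3\cdot4^m}\leq\sum_{m\geq1}e^{-4^m}<0.02$. By Hoeffding's inequality, $L(\bar Q)-\hL(\bar Q)\leq2/\sqrt n$ except with probability $e^{-8}$. Hence $\Gamma$ is valid.

\paragraph{Step 3: every prior loses a logarithmic factor} Fix $P$. Draw $j$ uniformly, and then draw $\theta\sim Q_j$. With probability $2^{-k}$ we have $\theta\in\Theta_k$. Given this event, $\theta$ has law $P_k$, and $Q_j(\theta)=2^{-k}d_kP_k(\theta)$. By Markov's inequality, $P(\theta)\leq2P_k(\theta)$ with conditional probability at least $1/2$. In that case,
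\begin{equation*}
\log\frac{Q_j(\theta)}{P(\theta)}\geq(4^k-k-1)\log2\geq4^{k-1}.
\end{equation*}
Since $4^{k-1}\leq n$,
\begin{equation*}
\frac1N\sum_{j=1}^ND_n(Q_j,P)\geq\sum_{k=1}^K2^{-k}\cdot\frac12\cdot\frac{2^{k-1}}{\sqrt n}=\frac{K}{4\sqrt n}.
\end{equation*}
Thus some $j$ has $D_n(Q_j,P)\geq K\,\Gamma(Q_j)/72$, and $K=\Omega(\log n)$.\qed

\end{document}
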